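# Hearing the Size of a Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph with $k$ well-separated clusters, the probability that a random walk returns to its starting node suggests the size of that node's cluster. Manghiuc's distributed clustering algorithm uses this estimate, and justifies it when the gap $\Upsilon=\lambda_{k+1}/\rho(k)$ is $\omega(k^4\log^3 n)$. We ask how much a node can learn about its cluster size from *all* of its return probabilities.

The threshold is $\Upsilon\asymp\sqrt k$, and we determine the trade-off with its leading constant. If a $\beta$-fraction of every cluster may fail, the best approximation ratio is $(1\pm o(1))(1+k/(\beta\Upsilon)^2)$ as $\beta\Upsilon\to\infty$. The upper bound comes from a tail inequality for the spectral embedding that needs only $\Upsilon\gg\sqrt k$, where the known mean-square bounds need $\Upsilon\gg k$. The lower bound comes from simple regular graphs in which nodes from clusters of very different sizes have exactly the same return probabilities at all times.

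**Keywords:** Graph clustering · Random walks · Spectral embedding · Distributed computing

## 1 Introduction

Graph clustering asks for a partition of a network into well-connected pieces with few edges between them. When the pieces differ widely in size, a distributed algorithm needs each node to know the scale of its own piece, for instance to decide how likely it should be to become a leader. Manghiuc [12] obtains this scale from a diffusion process. Node $u$ computes
$$\ell_u=\frac{3}{P^{2T}(u,u)},$$
where $P$ is the lazy random walk matrix and $T$ is the time needed to mix inside a cluster. The idea is that a walk spread evenly over a cluster $S$ is back at $u$ with probability $1/|S|$.

We study the limits of this idea. Let $G=(V,E)$ be a simple $d$-regular graph on $n$ nodes, and let $W$ be its adjacency matrix divided by $d$. The *return sequence* of a node $u$ is $(W^t(u,u))_{t\ge0}$. It determines the return and self-collision probabilities at $u$ of lazy, continuous-time and restarting walks. Our question is when it also determines the size of the cluster of $u$. As in [12], we want a guarantee for most nodes of *every* cluster.

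**Structure of Clusters.** The conductance of a set $S$ is $\phi(S)=|E(S,V\setminus S)|/(d|S|)$. Let $\rho=\rho(k)$ be the minimum of $\max_i\phi(S_i)$ over partitions of $V$ into $k$ nonempty sets. A partition attaining it is *optimal*, and its parts are the *clusters*. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\mathcal L=I-W$, and write $\lambda=\lambda_{k+1}$. We assume $\rho>0$ and, following [14], measure the cluster structure by the gap
$$\Upsilon=\lambda/\rho .$$

**Our Result.** The answer is governed by $k/\Upsilon^2$. Below, $C$ is a sufficiently large absolute constant.

**Theorem 1 (Main Result).** *Let $0<\beta\le0.9$ and $\Gamma\ge C/\beta$. Put*
$$\alpha=1+\frac{k}{(\beta\Gamma)^2},\qquad \varepsilon=(\beta\Gamma)^{-1/3}.$$

1. *Suppose $\Upsilon\ge\Gamma$. From $n$, $\lambda$ and the first $O(\log n/\sqrt\lambda)$ terms of its return sequence, each node $u$ can compute a number $\hat s_u$ such that, in every cluster $S$, all but at most $\beta|S|$ nodes satisfy*
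$$(1-3\varepsilon)\,\hat s_u\le|S|\le(1+24\varepsilon)\,\alpha\,\hat s_u .$$
2. *For every $k\ge6$ there is a connected simple regular graph with $\mathrm{poly}(k,\Gamma)$ nodes and $\Upsilon\ge\Gamma$ that has the following property. Every optimal partition has clusters $S,S'$ with*
$$|S|\ge(1-O(\varepsilon^3))\,\alpha\,|S'|$$
*such that one return sequence is shared by more than $\beta|S|$ nodes of $S$ and more than $\beta|S'|$ nodes of $S'$.*

Consider any rule that turns a return sequence into an interval, and is right for all but a $\beta$-fraction of every cluster. On the shared sequence of part 2, its interval must contain both $|S|$ and $|S'|$. So the ratio $\alpha$ is asymptotically optimal, even for rules that know the graph and read the whole sequence with infinite precision.

In particular, if $\Upsilon=\omega(\sqrt k)$, then almost all nodes of every cluster learn its size within a factor $1+o(1)$. If the gap is only promised to be some function $o(\sqrt k)$, then no rule achieves a constant factor on even a tenth of every cluster.

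Below the threshold, the cluster sizes are not determined even by the return sequences of all nodes together.

**Theorem 2.** *Let $\alpha\ge2$ and $m\ge C$ be integers, and let $k=(\alpha-1)(m^2+1)+2$. There are connected simple $d$-regular graphs $G,G'$ on the same $n=\mathrm{poly}(k)$ nodes, both with $\Upsilon\ge m-O(1)$, such that:*

1. *Every node has the same return sequence in $G$ as in $G'$.*
2. *Every optimal partition of $G$ has a cluster with at least $(1/2-O(1/m))n$ nodes, while every cluster of $G'$ has at most $(1+O(1/m))\,n/(2\alpha)$ nodes.*
3. *Suppose anonymous nodes start from their return sequences and run a deterministic algorithm, in each round of which a node sees the multiset of its neighbours' states. Then every node has the same output in $G$ as in $G'$.*

Return sequences are a standard input feature for message-passing neural networks [5], and part 3 applies to such networks.

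Our analysis also covers the original estimator. Let $s_{\min}$ be the size of the smallest cluster.

**Corollary 3.** *Let $T=\lceil c\ln n/\lambda\rceil$ with $c\ge2$, and suppose $\Upsilon\ge Cc\ln n$. In every cluster $S$, the fraction of nodes violating $|S|\le\ell_u\le4|S|$ is*
$$O\!\left(\sqrt{\min\{k,\,|S|/s_{\min}\}}\big/\Upsilon\right).$$

In [12], a failing fraction of $1/(500k\log nk)$ is obtained from $\Upsilon=\omega(k^4\log^3n)$. By the corollary, a gap of order $k^{3/2}\log n$ is enough for this. The corollary also shows that, in its range, the dependence on $k$ is caused by unequal cluster sizes.

Our hard graphs have large degree, and we claim no lower bound for bounded degree.

**Related Work.** The structure theorem of Peng, Sun and Zanetti [14] was sharpened by Mizutani [13] and by Macgregor and Sun [11]. The sharpened versions bound the total squared error of the spectral embedding by $O(k/\Upsilon)$. With Markov's inequality, this gives a failing fraction of $O(k/\Upsilon)$ in each cluster, which is the best previous bound we know for arbitrary sizes. Theorem 6 below replaces it by $O(\sqrt k/\Upsilon)$. Gluch et al. [6] bound the error in any single direction independently of $k$, and we use a bound of that kind. Our main tool, testing an equation against a truncation of its solution, is borrowed from the study of elliptic equations with measure data [2].

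Kapralov and Kochetkova [8] point out that small clusters attached to a large one can dominate its collision counts, and design a different sampling procedure to avoid this. Our hard instances start from the same configuration. We add the exact size of the effect, and the fact that no processing of the return sequence removes it. The obstruction is specific to return probabilities: with access to the whole graph, Sinop [15] approximates clusters of arbitrary size with no loss depending on $k$.

Benjamini et al. [1] study what return times reveal about the spectrum, in the spirit of Kac's question [7]. Cheng and Mishne [3] use the norm of the spectral embedding to detect small clusters. Liu et al. [10] study nodes that share their early return probabilities. Polynomial filters are a standard tool; see [9] for their use in clustering.

**Notation.** Let $P=I-\mathcal L/2$. Let $\Pi$ be the orthogonal projection onto the bottom $k$ eigenvectors of $\mathcal L$. Fix an optimal partition, and let $Q$ be the projection that averages a vector over each cluster. Write $\chi_S=\mathbf 1_S/\sqrt{|S|}$. For a real- or vector-valued function $g$ on $V$, put
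$$\|g\|^2=\sum_u\|g(u)\|^2,\qquad \mathcal E(g)=\sum_{\{u,v\}}W(u,v)\,\|g(u)-g(v)\|^2 .$$
Matrices act on a vector-valued function one coordinate at a time. Expanding in eigenvectors gives
$$\|g\|^2\le\|\Pi g\|^2+\mathcal E(g)/\lambda. \tag{1}$$

## 2 Algorithm Description

The algorithm approximates $\Pi(u,u)$ and returns its reciprocal. It has two phases.

**Listening Phase:** Node $u$ collects $P^t(u,u)$ for $t\le t_0$. These values and the terms $W^t(u,u)$, $t\le t_0$, determine each other. In a network they are available after $t_0$ rounds of the Averaging phase of [12].

**Filtering Phase:** Let $j=\lceil3/\sqrt\lambda\rceil$, and let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. With $J=\lceil24\ln n\rceil$, define the polynomials
$$\psi_0(\xi)=\frac{1-\mathsf T_j(1-\xi)}{j^2\xi},\qquad \psi=\sum_{i>J/2}\binom Ji\psi_0^{\,i}(1-\psi_0)^{J-i}.$$
The first roughly separates the bottom $k$ eigenvalues from the others, and the second amplifies the separation by a majority vote. We take $t_0=jJ=O(\log n/\sqrt\lambda)$, which bounds the degree of $\psi$.

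**Algorithm 1.** `EstimateSize`$(u,n,\lambda)$

1. Collect $P^t(u,u)$ for $t=0,\dots,t_0$.
2. Write $\psi(2-2z)=\sum_t c_tz^t$, and set $\hat\pi_u=\sum_t c_tP^t(u,u)$.
3. Return $\hat s_u=1/\hat\pi_u$.

## 3 Analysis of the Algorithm

Subsection 3.1 shows that $\hat\pi_u$ is close to $\Pi(u,u)$. Subsection 3.2 proves the tail inequality, and Subsection 3.3 turns it into size estimates. Throughout, $\Upsilon>2$.

### 3.1 Analysis of the Filtering Phase

We begin with standard facts.

**Lemma 4.** *The following hold.*

1. $\lambda_k\le2\rho$ *and* $\sum_{i\le k}\lambda_i\le k\rho$.
2. $\|\Pi-Q\|^2\le2/\Upsilon$ *in operator norm.*
3. *For every cluster $S$, the number $\tau_S=\sum_{u\in S}\Pi(u,u)$ is at most $1+k/\Upsilon$.*

*Proof.* If $y=\sum_iy_i\mathbf 1_{S_i}$, then $\mathcal E(y)\le2\sum_iy_i^2\phi(S_i)|S_i|\le2\rho\|y\|^2$. Hence $\lambda_k\le2\rho$. The bound on the sum is Ky Fan's principle applied to the vectors $\chi_{S_i}$.

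By (1), the same vectors $y$ satisfy $\|(I-\Pi)y\|^2\le(2/\Upsilon)\|y\|^2$. Part 2 follows because $\|\Pi-Q\|=\|(I-\Pi)Q\|$ for orthogonal projections of equal rank.

The trace of a positive semidefinite matrix is at least any of its Rayleigh quotients. So (1) gives $\tau_{S_i}\ge\chi_{S_i}^\top\Pi\chi_{S_i}\ge1-1/\Upsilon$ for every $i$. These $k$ numbers sum to $k$, which proves part 3. □

**Lemma 5.** *If $\Upsilon\ge160$, then $|\hat\pi_u-\Pi(u,u)|\le n^{-3}$ for every $u$.*

*Proof.* On $[-1,1]$ we have $|\mathsf T_j|\le1$ and $|\mathsf T_j'|\le j^2=\mathsf T_j'(1)$. Therefore $0\le\psi_0\le1$ on $[0,2]$, $\psi_0(0)=1$, and $\psi_0\le2/9$ on $[\lambda,2]$. Markov's inequality for polynomials gives $|\psi_0'|\le j^2\le20/\lambda$ on $[0,2]$. So $\psi_0\ge1-40/\Upsilon\ge3/4$ on $[0,2\rho]$.

By Hoeffding's inequality, $\psi$ is within $e^{-J/8}\le n^{-3}$ of $1$ on $[0,2\rho]$ and of $0$ on $[\lambda,2]$. Thus $\|\psi(\mathcal L)-\Pi\|\le n^{-3}$, and $\hat\pi_u=\psi(\mathcal L)(u,u)$. □

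### 3.2 Concentration of the Spectral Embedding

Fix a cluster $S$ of size $s$, and define
$$F(u)=\sqrt s\,\Pi\mathbf 1_u\quad(u\in V),\qquad Z(u)=F(u)-\chi_S\quad(u\in S).$$
The vector $Z(u)=\sqrt s\,(\Pi-Q)\mathbf 1_u$ is the relative error of the embedding at $u$. It controls the size estimate through
$$s\,\Pi(u,u)=1+2\langle Z(u),\chi_S\rangle+\|Z(u)\|^2. \tag{2}$$
The error is small in any fixed direction. Indeed, for every unit vector $w$, Lemma 4 gives
$$\frac1s\sum_{u\in S}\langle Z(u),w\rangle^2\le\|(\Pi-Q)w\|^2\le\frac2\Upsilon. \tag{3}$$

Summing (3) over directions would lose a factor of order $k$. To do better, we use the fact that $F$ is nearly harmonic. Its variation inside $S$ must be driven by a flux through the boundary of $S$, and this flux grows only like $\sqrt k$. Define
$$\mathcal E_S=\sum_{u\in S,\,v\notin S}W(u,v)\,\|\Pi\mathbf 1_u-\Pi\mathbf 1_v\|^2,\qquad K_S=\sqrt{\mathcal E_S/\rho}+2\sqrt{\tau_S}.$$

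**Theorem 6.** *For every cluster $S$ and every $x>0$,*
$$\frac{|\{u\in S:\|Z(u)\|\ge x\}|}{|S|}\le\frac1\Upsilon\left(\frac{K_S}{x}+5+\frac4{x^2}\right).$$
*Moreover, $K_S\le\sqrt k+2\sqrt{1+k/\Upsilon}$ and $\sum_iK_{S_i}^2\le12k$.*

*Proof.* The function $u\mapsto\Pi\mathbf 1_u$ has energy $\sum_{i\le k}\lambda_i\le k\rho$. Hence $\mathcal E_S\le k\rho$ and $\sum_i\mathcal E_{S_i}\le2k\rho$. The two bounds on $K_S$ now follow from Lemma 4, from $\sum_i\tau_{S_i}=k$, and from $(\sqrt2+2)^2<12$.

For $u\in S$, let $g(u)$ be the point nearest to $Z(u)$ in the ball of radius $x$ about the origin. For $u\notin S$, let $g(u)=0$. We bound the two terms on the right of (1).

*The energy of $g$.* Edges leaving $S$ contribute at most $x^2\rho s$. For $u,v\in S$, firm nonexpansiveness of the projection onto a convex set gives
$$\|g(u)-g(v)\|^2\le\langle g(u)-g(v),\,F(u)-F(v)\rangle .$$
Summing, we find that the edges inside $S$ contribute at most
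$$\sum_{u\in S}\Big\langle g(u),\sum_{v\in S}W(u,v)\big(F(u)-F(v)\big)\Big\rangle. \tag{4}$$
If the inner sum ran over all $v\in V$, it would equal $\sqrt s\,\Pi\mathcal L\mathbf 1_u$, whose norm is at most $2\rho\|F(u)\|$. Since $\|g(u)\|\le x$, expression (4) is at most
$$2x\rho\sum_{u\in S}\|F(u)\|+x\sum_{u\in S,\,v\notin S}W(u,v)\,\|F(u)-F(v)\| .$$
By Cauchy–Schwarz, the first sum is at most $s\sqrt{\tau_S}$ and the second is at most $\sqrt{\rho s}\sqrt{s\,\mathcal E_S}$. Altogether,
$$\mathcal E(g)\le\rho s\,(xK_S+x^2).$$

*The projection of $g$.* Let $\bar g$ be the mean of $g$ over $S$. Each $g(u)$ is $Z(u)$ times a number in $[0,1]$. So for every unit vector $w$, inequality (3) gives
$$|\langle\bar g,w\rangle|\le\frac1s\sum_{u\in S}|\langle Z(u),w\rangle|\le\sqrt{2/\Upsilon}.$$
Thus $\|Qg\|^2=s\|\bar g\|^2\le2s/\Upsilon$. Also $\|(\Pi-Q)g\|^2\le2sx^2/\Upsilon$ by Lemma 4. Hence $\|\Pi g\|^2\le4s(1+x^2)/\Upsilon$.

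Now (1) gives $\|g\|^2\le(s/\Upsilon)(xK_S+5x^2+4)$. Every node with $\|Z(u)\|\ge x$ contributes $x^2$ to $\|g\|^2$, and the claim follows. □

The bound on $\sum_iK_{S_i}^2$ is informative below the threshold too. For fixed $x,\beta$ and a large enough constant gap, only $O(k/\Upsilon^2)$ clusters can have $\|Z(u)\|\ge x$ on more than a $\beta$-fraction of their nodes.

### 3.3 Estimating the Cluster Size

**Lemma 7.** *Under the hypotheses of Theorem 1(1), all but at most $\beta|S|$ nodes of every cluster $S$ satisfy*
$$1-2\varepsilon\le|S|\,\Pi(u,u)\le(1+23\varepsilon)\,\alpha .$$

*Proof.* We may assume $\varepsilon\le1/100$. Put $y=\varepsilon^3\sqrt k$, so that $\alpha=1+y^2$, and put $x=(1+10\varepsilon)y+\varepsilon$. Since $1/\Upsilon\le\beta\varepsilon^3$, we have $K_S\le(1+2\varepsilon^{3/2})\sqrt k+2$.

Call $u\in S$ *bad* if $\|Z(u)\|\ge x$ or $|\langle Z(u),\chi_S\rangle|\ge\varepsilon$. By Theorem 6 and (3), the fraction of bad nodes is at most
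$$\beta\varepsilon^3\left(\frac{K_S}x+5+\frac4{x^2}+\frac2{\varepsilon^2}\right)\le\beta\left(\frac{1+2\varepsilon^{3/2}}{1+10\varepsilon}+2\varepsilon^2+5\varepsilon^3+6\varepsilon\right)\le\beta .$$
For every other node, (2) lies between $1-2\varepsilon$ and $1+2\varepsilon+x^2$. Using $2y\le1+y^2$, the latter is at most $(1+23\varepsilon)(1+y^2)$. □

*Proof of Corollary 3.* The assumptions give $(1-\rho)^{2T}\ge0.95$ and $e^{-\lambda T}\le n^{-2}$. Hence
$$0.95\,\Pi(u,u)\le P^{2T}(u,u)\le\Pi(u,u)+n^{-2}.$$
If $\|Z(u)\|<0.1$, then $0.81\le|S|\,\Pi(u,u)\le1.21$, and so $|S|\le\ell_u\le4|S|$. By Theorem 6, the failing fraction is $O((K_S+1)/\Upsilon)$, and $K_S=O(\sqrt k)$.

It remains to show that $K_S=O(\sqrt{|S|/s_{\min}})$. For this we bound $\mu=\max_v\|\Pi\mathbf 1_v\|$; a similar bound for single eigenvectors appears in [6]. Choose a unit vector $f$ in the range of $\Pi$ with $\|f\|_\infty=\mu$. Write $f=P^Tf'$, where $f'$ is in the range of $\Pi$ and $\|f'\|\le1.1$. The vector $e=f'-Qf'$ has norm at most $1/2$ by Lemma 4, and
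$$f=P^TQf'+P^T\Pi e+P^T(I-\Pi)e .$$
The three terms have maximum norm at most $1.1/\sqrt{s_{\min}}$, $\mu/2$ and $1/(2n)$ respectively. Hence $\mu\le3.2/\sqrt{s_{\min}}$. Finally, $\mathcal E_S\le4\mu^2\rho|S|$ and $\tau_S\le\mu^2|S|$, so $K_S\le4\mu\sqrt{|S|}$. □

## 4 Construction of the Hard Networks

We first build two matrices whose powers share diagonal entries. We then turn them into simple graphs in a way that preserves these equalities exactly.

### 4.1 Two Matrices with the Same Return Probabilities

Let $m\ge m'$ and $q\ge2$ be integers, with $m'$ larger than a suitable absolute constant. Put
$$r=1/m,\qquad h=1/m',\qquad\theta=r/h .$$
Both matrices have $2N$ indices, where $N$ is chosen so that all set sizes below are integers.

**A large cluster with small neighbours.** Split the indices into halves $A$ and $B$. Split $B$ into $B_1,\dots,B_q$ of size $N/q$ each. Split $A$ into $A_1,\dots,A_q$ of size $\theta N/q$ each and a remainder $A_0$. The *designated clusters* are $A,B_1,\dots,B_q$.

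Let $e_0,\dots,e_q$ be the standard basis of $\mathbb R^{q+1}$. Let $Y$ be the matrix whose rows equal $e_0$ on $A_0$, and, for $j\ge1$, equal $(1-h)e_0+he_j$ on $A_j$ and $e_j$ on $B_j$. Let $D$ be the diagonal matrix of its column sums. Thus $D_0=(1-r)N$, and $D_j=(1+r)N/q$ for $j\ge1$. Define
$$M_1=YD^{-1}Y^\top .$$
This matrix is symmetric and stochastic. Each index in $B_j$ sends mass $r/(1+r)$ to $A$ and the rest to $B_j$. So every designated cluster has conductance $r/(1+r)$.

We have $M_1Y=Y\Lambda$, where $\Lambda=D^{-1}Y^\top Y$ is a stochastic matrix on a star with centre $0$. Its nonzero off-diagonal entries are
$$\Lambda(j,0)=\frac{r(1-h)}{1+r},\qquad\Lambda(0,j)=\frac{r(1-h)}{q(1-r)} .$$
Besides the constant vector, $\Lambda$ has the following eigenvectors:

- all $z$ with $z_0=0$ and $\sum_jz_j=0$, with eigenvalue $\nu_1=1-\frac{r(1-h)}{1+r}$;
- the vector $(1+r,\,r-1,\dots,r-1)$, with eigenvalue $\nu_2=1-\frac{2r(1-h)}{1-r^2}$.

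If $\Lambda z=\nu z$, then $Yz$ is an eigenvector of $M_1$ with squared norm $\nu\,z^\top Dz$. All remaining eigenvalues of $M_1$ are zero. Therefore, for $u\in A\setminus A_0$ and $t\ge1$,
$$M_1^t(u,u)=\frac{1+w_1\nu_1^t+w_2\nu_2^t}{2N}, \tag{5}$$
where
$$w_1=\frac{2h^2(q-1)}{1+rh},\qquad w_2=\frac{(1+r-2h)^2}{\nu_2(1-r^2)}=1+O(h).$$

**An imitation.** Choose a set $U$ of $2N/(1+w_2)$ indices, and let $\bar U$ be its complement. As designated clusters, take any partition refining $\{U,\bar U\}$. Let $Q_0$, $Q_1$ and $Q_2$ be the projections that average over the whole index set, over $U$ and $\bar U$, and over the designated clusters, respectively. Define
$$M_2=Q_0+\nu_2(Q_1-Q_0)+\nu_1(Q_2-Q_1).$$
This matrix is symmetric and has row sums $1$. The three projections in its definition are mutually orthogonal. So, for $u$ in a designated cluster $U_1\subseteq U$ and $t\ge1$,
$$M_2^t(u,u)=\frac{1+w_2\nu_2^t}{2N}+\left(\frac1{|U_1|}-\frac1{|U|}\right)\nu_1^t . \tag{6}$$

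Some entries of $M_2$ may be slightly negative. To bound them, write
$$M_2-\nu_1Q_2=(1-\nu_2)Q_0-(\nu_1-\nu_2)Q_1 .$$
Up to factors $1+O(h)$, we have $1-\nu_2=2r$, $\nu_1-\nu_2=r$ and $|U|=|\bar U|=N$. So the entries of this difference are $(1+O(h))\,r/N$ between $U$ and $\bar U$, and have absolute value $O(rh/N)$ elsewhere.

**Making the entries positive.** Let $M$ be $M_1$, $M_2$ or $M_1\oplus M_2$, and let $\bar J$ be the matrix that averages over all its indices. Put
$$\widehat M=(1-\eta)M+\eta\bar J,\qquad\eta=C_0rh,$$
where $C_0$ is a large enough integer constant. Then $\widehat M$ is symmetric and stochastic, and its entries are positive. Its rank equals the number of designated clusters, and each of them has conductance at most $(1+O(h))r$. Finally,
$$\widehat M^t=(1-\eta)^tM^t+\big(1-(1-\eta)^t\big)\bar J ,$$
so equal diagonal entries of $M^t$ remain equal in $\widehat M^t$.

### 4.2 From Matrices to Simple Graphs

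We replace each entry by a bipartite graph of proportional density. This creates new eigenvalues, which could reveal the index a node comes from. We prevent this by giving all new nonzero eigenvalues the same absolute value, as happens in partial geometric designs [4]. Regularity then fixes their total weight at each node.

**Lemma 8.** *Let $M$ be a symmetric stochastic matrix of order $N'\ge2$, with entries $c_{ab}/R$ for positive integers $c_{ab}$ and $R$. Let $p>\max\{N',R\}$ be prime, and let $L$ be a common multiple of the numbers $c_{ab}(p-c_{ab})$. Put*
$$\Omega=\mathbb Z_L\times\mathbb F_p^\times\times\mathbb F_p^5,\qquad d=|\Omega|R/p,\qquad\sigma=\frac1{R\sqrt{p-1}} .$$
*There is a connected simple $d$-regular graph on $[N']\times\Omega\times\{0,1\}$ with the following properties, where the* type *of a node is its first coordinate.*

1. *A node of type $a$ has exactly $dM(a,b)$ neighbours of type $b$.*
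2. *If $M$ has rank $k$, then $\lambda_{k+1}\ge1-\sigma$.*
3. *For $u$ of type $a$, the odd terms of the return sequence vanish, and for $t\ge1$,*
$$W^{2t}(u,u)=\frac{M^{2t}(a,a)}{|\Omega|}+\sigma^{2t-2}\left(\frac1d-\frac{M^2(a,a)}{|\Omega|}\right).$$

*Proof.* Put $e_{ab}=c_{ab}(p-c_{ab})$. There are fewer than $p^4$ triples $(a,b,i)$ with $i\in\mathbb Z_{e_{ab}}$. Assign to them distinct vectors $\xi_{a,b,i}\in\mathbb F_p^5$ with first coordinate $1$. No two of these vectors are proportional.

The graph is bipartite, with sides given by the last coordinate. Its biadjacency matrix $H$ has a $1$ in row $(a,i,\gamma,x)$ and column $(b,i',\gamma',x')$ exactly when
$$\gamma'\,\langle\xi_{a,b,\,i\bmod e_{ab}},\,x-x'\rangle\in\{1,\dots,c_{ab}\}.$$
If all coordinates except $x$, or all except $x'$, are fixed, this holds for a fraction $c_{ab}/p$ of the choices. This proves regularity and part 1.

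Since $H$ depends on $x,x'$ only through $x-x'$, the Fourier transform on $\mathbb F_p^5$ splits it into blocks $H_\zeta$, one for each $\zeta\in\mathbb F_p^5$. The frequency $\zeta=0$ contributes $M\otimes\bar J_\Omega$ to $H/d$, where $\bar J_\Omega$ averages over $\Omega$.

Now let $\zeta\ne0$ and $\omega=e^{2\pi\mathrm i/p}$. The entry of $H_\zeta$ in row $(a,i,\gamma)$ and column $(b,i',\gamma')$ is a sum of $\omega^{\langle\zeta,z\rangle}$ over $c_{ab}$ parallel hyperplanes. It vanishes unless $\zeta=\kappa\,\xi_{a,b,\,i\bmod e_{ab}}$ for some $\kappa\ne0$. In that case it equals
$$p^4\sum_{y=1}^{c_{ab}}\omega^{\kappa y/\gamma'} .$$
At most one triple fits a given $\zeta$. So either $H_\zeta=0$, or $H_\zeta$ has exactly $L(p-1)/e_{ab}$ nonzero rows, all equal. By Parseval's identity on $\mathbb F_p$, each of these rows has squared norm
$$Lp^8(pc_{ab}-c_{ab}^2)=Lp^8e_{ab}.$$
The only nonzero singular value of such a block is therefore $Lp^4\sqrt{p-1}=\sigma d$.

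We conclude that $H/d=M\otimes\bar J_\Omega+\Delta$, where the two terms act on orthogonal subspaces and every nonzero singular value of $\Delta$ equals $\sigma$. The eigenvalues of $W$ are the singular values of $H/d$ and their negatives. This proves part 2. It also proves connectivity, since $M$ has positive entries and so the singular value $1$ is simple.

On the row side, $W^{2t}$ equals $M^{2t}\otimes\bar J_\Omega+\sigma^{2t-2}\Delta\Delta^\top$. On the column side the same holds with $\Delta^\top\Delta$. The case $t=1$, together with $W^2(u,u)=1/d$, determines the diagonals of $\Delta\Delta^\top$ and $\Delta^\top\Delta$. This gives part 3. □

### 4.3 The Optimal Partitions

Our theorems concern optimal partitions, so we check that these are close to the designated one. The next lemma is a form of Sinop's comparison between spectral and combinatorial distances of partitions [15].

**Lemma 9.** *Suppose all parts of a partition $X_1,\dots,X_k$ have conductance at most $\delta\lambda$, where $\delta\le1/32$. Then every optimal partition can be numbered so that $|S_i\triangle X_i|\le24\delta|X_i|$ for all $i$.*

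*Proof.* Let $Q'$ average over the sets $X_i$, and put $\delta'=8\delta\le1/4$. The proof of Lemma 4(2) applies to both partitions, so $\|Q-Q'\|^2\le\delta'$. Hence
$$\sum_j\frac{|X_i\cap S_j|}{|X_i|}\cdot\frac{|X_i\cap S_j|}{|S_j|}=\|Q\chi_{X_i}\|^2\ge1-\delta' .$$
So each $X_i$ contains at least a $(1-\delta')$-fraction of some $S_j$, and different $i$ give different $j$. Number the clusters so that $j=i$. By symmetry, there is a permutation $\pi$ such that $S_i$ contains at least a $(1-\delta')$-fraction of $X_{\pi(i)}$.

If $\pi(i)\ne i$, then
$$(1-\delta')|X_{\pi(i)}|\le\delta'|S_i|\le\frac{\delta'}{1-\delta'}|X_i| ,$$
and so $|X_{\pi(i)}|<|X_i|$. This cannot hold all the way around a cycle, so $\pi$ is the identity. Thus $|S_i\triangle X_i|\le\delta'(|S_i|+|X_i|)\le3\delta'|X_i|$. □

Apply Lemma 8 to $\widehat M$, with $R$ a multiple of $m$ so that $\sigma\le r$. Let $X_1,\dots,X_k$ be the sets of nodes whose types lie in the respective designated clusters. They have the same conductances as in $\widehat M$. By Lemmas 8 and 9, there is an absolute constant $C_1$ such that every optimal partition, suitably numbered, satisfies
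$$\Upsilon\ge(1-C_1h)\,m\qquad\text{and}\qquad|S_i\triangle X_i|\le48r\,|X_i| . \tag{7}$$

In both applications below, only $O(1)$ distinct set sizes and matrix entries occur. Each size is $N$ times a rational number with numerator and denominator $\mathrm{poly}(m,q)$, and each entry is $1/N$ times such a number. Hence $N$, $R$, $p$, $L$ and the number of nodes can all be taken to be $\mathrm{poly}(m,q)$.

## 5 Proofs of the Main Results

*Proof of Theorem 1.*

**Upper Bound.** We have $\rho\ge n^{-2}$ and $\lambda\le2$. So $\varepsilon^3\ge1/\Upsilon\ge1/(2n^2)$, and thus $|S|\,n^{-3}\le\varepsilon$. By Lemmas 5 and 7, all but at most $\beta|S|$ nodes of $S$ satisfy
$$1-3\varepsilon\le|S|\,\hat\pi_u\le(1+24\varepsilon)\,\alpha .$$
This is part 1.

**Lower Bound.** Choose
$$q=k-4,\qquad m=\left\lceil\frac{\Gamma}{1-C_1\varepsilon^3}\right\rceil,\qquad m'=\lceil\beta m\rceil+100 .$$
For large $C$ we have $m'\le m$, because $\beta\le0.9$. Moreover $(1-O(\varepsilon^3))\varepsilon^3\le h\le\varepsilon^3$ and $\theta\ge\beta+100r$.

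Take $M=M_1\oplus M_2$. The designated clusters of $M_2$ are $U_1$, $U\setminus U_1$ and $\bar U$, where
$$|U_1|=\frac{2N}{1+w_1+w_2} .$$
There are $q+4=k$ designated clusters in total, and (7) gives $\Upsilon\ge\Gamma$. With this choice of $U_1$, expressions (5) and (6) coincide for every $t\ge1$. By Lemma 8(3), all nodes with type in $(A\setminus A_0)\cup U_1$ have the same return sequence.

Fix an optimal partition, and let $S$ and $S'$ be the clusters matched by (7) to $A$ and $U_1$. In each of them, the fraction of nodes with the shared sequence is at least
$$\frac{\theta-48r}{1+48r}\ge\theta-96r>\beta .$$
Finally,
$$\frac{|S|}{|S'|}\ge(1-96r)\,\frac{1+w_1+w_2}{2}\ge(1-O(h))(1+kh^2)\ge(1-O(\varepsilon^3))\,\alpha .$$
This is part 2. □

*Proof of Theorem 2.* Take $m'=m$ and $q=k-1$. Then $h=r$, $A_0=\emptyset$ and $w_2=1$, and the $\nu_2$-eigenvector of $M_1$ is proportional to $\mathbf 1_A-\mathbf 1_B$. Since $q-1=(\alpha-1)(m^2+1)$, the projection onto the $\nu_1$-eigenspace of $M_1$ has diagonal entries
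$$\frac{r^2(q-1)}{(1+r^2)N}=\frac{\alpha-1}{N}\ \text{ on }A,\qquad\frac{q-1}{(1+r^2)N}=\frac{(\alpha-1)m^2}{N}\ \text{ on }B .$$

Define $M_2$ on the same indices with $U=A$. Split $A$ into $\alpha$ equal designated clusters and $B$ into $(\alpha-1)m^2+1$ equal ones, which makes $k$ in total. Then $Q_2-Q_1$ has exactly the diagonal entries displayed above. So $M_1^t$ and $M_2^t$ have the same diagonal for every $t$, and this diagonal is constant on $A$ and on $B$.

Let $G$ and $G'$ be obtained from $\widehat M_1$ and $\widehat M_2$ by Lemma 8, with the same $R$, $p$ and $L$. Part 1 follows from Lemma 8(3). The bound on the gap and part 2 follow from (7).

For part 3, note that $\mathbf 1_A-\mathbf 1_B$ is an eigenvector of both $\widehat M_1$ and $\widehat M_2$, with the same eigenvalue. By Lemma 8(1), the number of neighbours that a node has in the opposite half is therefore the same for all nodes of both graphs. Initially, the state of a node depends only on the half containing its type, and not on the graph. By induction, this remains true after every round. □
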